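# Approximate Inference Has No Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Which families of potentials admit efficient approximate inference? Complete classifications are known for MAP and for exact sum-inference. We show that, under standard assumptions, none exists for approximate sum-inference or marginal MAP. For every NP search problem with unique witnesses, we construct a fixed finite family of pairwise and unary 0/1 potentials whose approximate inference problem, on arbitrary graphs, is polynomial-time equivalent to it. One such family is equivalent to integer factoring, and unless UP ⊆ BPP, finite families fall into infinitely many degrees of difficulty. We also show that, unless NP = RP, it is undecidable whether a given family admits an efficient approximation scheme.

## 1 INTRODUCTION

Inference in graphical models is intractable in general, so most practical algorithms are approximate. Liu and Ihler (2011) brought max-inference, sum-inference and marginal MAP into one variational framework, and gave sufficient conditions for their approximations to be exact. Behind all such conditions lies a basic question: for which kinds of model can *any* efficient algorithm guarantee an accurate answer?

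A standard way to make this precise is to fix a finite family of potentials and let the graph be arbitrary. For exact computation the question is then settled. Constraint satisfaction, MAP and the partition function each obey a *dichotomy*: every family is either tractable or hard (NP-hard or #P-hard), and a finite test tells which.

The corresponding program for approximate sum-inference began with Dyer et al. (2004). It has succeeded for Boolean relations, where there are three classes, and has made substantial progress for families containing all unary potentials. The general case has remained open.

In this paper we show that the general program cannot be completed. Approximate inference over a fixed finite family can have exactly the complexity of any prescribed search problem with unique witnesses (Theorem 5.1). Under standard assumptions, there is therefore no finite list of complexity classes (Theorem 5.4) and no decidable criterion for tractability (Theorem 5.5). These results hold for unweighted pairwise models, and the proof is elementary.

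## 2 BACKGROUND

A *family* $\Gamma$ consists of a finite state space $\mathcal X$ and finitely many unary and pairwise tables with nonnegative rational entries. A *model* $I$ over $\Gamma$ has a set $V$ of $n$ nodes and a list of factors $\psi_\alpha$. Each factor applies a table of $\Gamma$ to a node or to an ordered pair of nodes, and repetitions are allowed. The partition function is

$$Z(I)=\sum_{x\in\mathcal X^V}\prod_\alpha\psi_\alpha(x_\alpha).$$

For 0/1 tables, $Z(I)$ counts the solutions of a constraint satisfaction problem.

### 2.1 APPROXIMATION SCHEMES

An *approximation scheme* estimates $\log Z(I)$ within additive error $\epsilon$, reporting $-\infty$ when $Z(I)=0$, in time polynomial in the size of $I$ and $1/\epsilon$. A deterministic scheme is an FPTAS. A randomized scheme with success probability at least $2/3$ is an FPRAS. If NP = RP then every family has an FPRAS (Stockmeyer, 1985), so negative results need some assumption.

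A *reduction* is a polynomial-time oracle algorithm that works for all valid oracle answers. The reductions we construct are deterministic. Our non-reducibility statements exclude randomized reductions too, including the approximation-preserving reductions of Dyer et al. (2004).

### 2.2 UNAMBIGUOUS SEARCH

An *NP relation* $\mathcal S$ is a set of pairs $(a,w)$ of binary strings, recognized by a polynomial-time verifier, with $|w|$ polynomially bounded in $|a|$. We call $w$ a *witness* for $a$. The problem $\mathrm{Search}(\mathcal S)$ is to find a witness for a given $a$, or report that there is none.

The relation is *unambiguous* if every $a$ has at most one witness. The associated decision problems form the class UP (Valiant, 1976). Factoring is an unambiguous search problem: the witness is the sorted list of prime factors, which can be verified in polynomial time (Agrawal et al., 2004). So is inverting an injective one-way function.

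The *prefix version* of $\mathcal S$ is

$$\mathcal S'=\{(\langle a,b\rangle,w):\ (a,w)\in\mathcal S,\ b\text{ is a prefix of }w\}.$$

If $\mathcal S$ is unambiguous then so is $\mathcal S'$, and $\mathrm{Search}(\mathcal S')$ reduces to $\mathrm{Search}(\mathcal S)$. Conversely, a witness for $\mathcal S$ can be found bit by bit by deciding whether inputs of $\mathcal S'$ have witnesses. Thus UP ⊄ BPP holds exactly when some unambiguous search problem has no randomized polynomial-time algorithm.

## 3 MARGINAL MAP

Given a partition of $V$ into sum nodes $A$ and max nodes $B$, the marginal MAP value is

$$\Phi_{AB}=\max_{x_B}Q(x_B),\qquad Q(x_B)=\log\sum_{x_A}\prod_\alpha\psi_\alpha(x_\alpha).$$

Let $\mathrm{Approx}(\Gamma)$ be the problem of estimating $\Phi_{AB}$ within $\epsilon$, given a model over $\Gamma$, the partition, and $1/\epsilon$ in unary.

Exact marginal MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete (Park and Darwiche, 2004). Its approximate version, however, is no harder than approximate sum-inference over the same family. This follows from the replication device of Doucet et al. (2002).

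**Lemma 3.1.** *For every $\Gamma$, $\mathrm{Approx}(\Gamma)$ reduces to its special case $B=\emptyset$.*

*Proof.* Let $I^{(k)}$ consist of $k$ copies of $I$ sharing the nodes of $B$. Then $Z(I^{(k)})=\sum_{x_B}e^{kQ(x_B)}$, so

$$\Phi_{AB}\le \tfrac1k\log Z(I^{(k)})\le\Phi_{AB}+\tfrac nk\log|\mathcal X|.$$

Take $k>2n\log|\mathcal X|/\epsilon$, and estimate $\log Z(I^{(k)})$ within $\epsilon/2$. □

The known results on $\mathrm{Approx}(\Gamma)$ suggest a short classification, organized around the problem #BIS of approximately counting independent sets in bipartite graphs. Every family of Boolean relations is tractable, equivalent to #BIS, or NP-hard (Dyer et al., 2010). The same holds for list homomorphisms to a fixed graph (Galanis et al., 2017). When all unary weights are available, every family is tractable or #BIS-hard (Bulatov et al., 2013; Chen et al., 2015). Counting homomorphisms to a graph without trivial components is also #BIS-hard (Galanis et al., 2016). For #BIS itself, Liu and Yin (2026) give an algorithm running in time $\exp(\tilde O(n^{1/3}))$.

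Bordewich (2011) showed that #P contains infinitely many degrees of approximability unless NP = RP. His problems come from diagonalization in the style of Ladner (1975), and are not inference problems over a fixed family. In the exact setting, the dichotomy theorems show that fixed families avoid such intermediate problems. We show that in the approximate setting they do not.

## 4 A UNIVERSAL CONSTRUCTION

All of our results follow from one construction.

**Theorem 4.1.** *From the verifier of any NP relation $\mathcal S$, one can compute a family $\Gamma_{\mathcal S}$ of three pairwise and seven unary 0/1 tables with the following properties.*

(i) *Given $a$, one can compute in polynomial time a connected model $I_a$ of maximum degree at most six and an integer $K_a>0$ such that*

$$Z(I_a)=K_a\bigl(1+\#\{w:(a,w)\in\mathcal S\}\bigr).$$

(ii) *If $\mathcal S$ is unambiguous, then $\mathrm{Approx}(\Gamma_{\mathcal S})$, on all models, reduces to $\mathrm{Search}(\mathcal S)$.*

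Part (i) alone would be routine. The difficulty is part (ii): the graph is arbitrary, and tables that simulate one computation can be rewired to simulate others.

We overcome this by making the computation compete with an easy background, which gains a large constant factor for each defect in the graph. One defect might still free exponentially many configurations. To prevent that, we give every cell of the computation its own copy of the entire verification, so that each defect frees at most one cell.

**Structures.** Call the pairwise tables $R$ (right), $U$ (up) and $T$ (tie). Six of the unary tables are *labels* $(\beta,\lambda)\in\{0,1,*\}\times\{0,1\}$, and the seventh is $O$. A label is a *floor* if $\beta\ne *$, a *wall* if $\lambda=1$, and a *corner* if it is both.

A model is then described by a *structure*: a node set $V$, three sets of directed edges $R,U,T$, a set of nodes for each label, and a set $O$ of *owners*. All of these sets are arbitrary. The same structure can be evaluated under different choices of the ten tables.

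Ignoring edge directions, call the connected components of $(V,R\cup U)$ *sheets*, and those of $(V,T)$ *tracks*. A sheet is *regular* if:

- $R$ and $U$ are the graphs of two commuting permutations of its nodes;
- each of its nodes has at least one label;
- at least one of its nodes has a corner label.

### 4.1 COMPUTATION ON A SHEET

We use the usual encoding of a computation by local constraints (Berger, 1966; Cook, 1971).

Let $M$ be a deterministic one-tape machine that works on $\ell$ cells with marked ends. Its head never leaves these cells, and its configuration stays fixed after it halts. The tape initially holds two words $u,g\in\{0,1\}^\ell$, one bit of each per cell. The machine checks that $u=a10\cdots0$ and $g=w10\cdots0$ for some $a,w$. It then runs the verifier on $(a,w)$, rejecting if it runs out of space.

Thus $M$ accepts only if $(a,w)\in\mathcal S$. Conversely, for suitable $\ell$ and $h$ polynomial in $|a|$, every witness for $a$ gives exactly one word $g$ accepted within $h-1$ steps.

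A *symbol* consists of a label and a *content*, which is a tape symbol of $M$ possibly accompanied by the head and its state. Impose the following rule on arrays of symbols indexed by $\mathbb Z^2$.

(a) Horizontal neighbors are both floors or both non-floors. Vertical neighbors are both walls or both non-walls.

Cut the plane just below each floor row and just to the left of each wall column, and call the pieces *rooms*. Impose three more rules.

(b) A floor cell with label $(\beta,\lambda)$ holds the input bit $\beta$, an arbitrary second bit, and the end marks appropriate to its position in its room. It holds the head, in the start state, exactly when it is a wall.

(c) The content of a non-floor cell follows by one step of $M$ from those of the three cells below it that lie in its room.

(d) If a cell directly below a floor cell holds the head, then its state is accepting.

Each rule can be checked in a $3\times3$ window, and no rule relates the contents of different rooms. In a room of width $\ell$ and height $h$ whose floor spells $u$, the valid contents correspond bijectively to the words $g$ for which $M$ accepts $(u,g)$ within $h-1$ steps.

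A *tile* is a $3\times3$ window satisfying the rules at its center. Let $\tau$ be the number of tiles. The *tile family* has the tiles as its states, and the following tables:

- $R$ and $U$ require two windows to agree on their overlap after a unit shift right or up;
- each label requires the center of the window to carry that label;
- $T$ requires equality, and $O$ requires nothing.

Write $N(I)$ for the partition function of a structure $I$ under this family. A *tiling* of a sheet is an assignment of tiles satisfying its $R$, $U$ and label constraints.

**Lemma 4.2.** *If $\mathcal S$ is unambiguous, a regular sheet has at most one tiling. With an oracle for $\mathrm{Search}(\mathcal S)$, one can find it or show that none exists in polynomial time.*

*Proof.* If a node has two different labels there is no tiling, so assume each has one. Choose a corner $v_0$. Since $R$ and $U$ commute and the sheet is connected, the map $(i,j)\mapsto R^iU^jv_0$ sends $\mathbb Z^2$ onto the sheet. It is periodic in each coordinate, with periods at most the size of the sheet.

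In a tiling, the overlap constraints force entry $(i,j)$ of the tile at $v$ to equal the center of the tile at $R^iU^jv$. Tilings therefore correspond bijectively to assignments of contents whose pullback to $\mathbb Z^2$ satisfies (a)–(d).

If the labels violate (a) there is no tiling. Otherwise floor rows and wall columns recur periodically, so every room is a rectangle with sides at most the size of the sheet. The labels of a room determine $u$. By unambiguity at most one $g$ is accepted with $u$, so the room has at most one valid content.

To find the content of a node, locate the room of one of its preimages, read $a$ from the floor, ask the oracle for $w$, and simulate $M$. Finally, check the resulting assignment. If any step fails, there is no tiling. □

### 4.2 MEASURING DEFECTS

Next we express the defects of a structure through partition functions that are easy to compute.

Give each node the same finite set of *slots*. Let each edge type impose fixed equations, each of which either equates a slot at its tail with a slot at its head, or sets one such slot to zero. Let each unary type set some slots to zero. For a structure $I$, the equations divide all slots into classes of equal slots. Let $r(I)$ be the number of classes not set to zero. We call such a function $r$ a *class count*.

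Class counts are computable in polynomial time. They are closed under addition, by using disjoint sets of slots. If slots take values in $\{0,\dots,q-1\}$, the equations define a family of 0/1 tables whose partition function is exactly $q^{r(I)}$.

For $E\in\{R,U\}$, consider the bipartite graph that joins $(v,\mathrm{out})$ to $(v',\mathrm{in})$ for each $(v,v')\in E$. Let $c_E$ be the number of its components that contain an edge, and put $d_E=n-c_E$. Each such component contains an out-copy and an in-copy. Hence $d_E\ge0$, with equality exactly when $E$ is the graph of a permutation.

Let $s$ be the class count with four slots and the equations

$$\begin{aligned}(v,1)&=(v',2), & (v,4)&=(v',3) && \text{for }(v,v')\in R,\\ (v,2)&=(v',3), & (v,1)&=(v',4) && \text{for }(v,v')\in U.\end{aligned}$$

On a toroidal grid, each class consists of the four corners of one square. Define the *defect* $D=\delta_1+\dots+\delta_5$, where

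$$\begin{aligned}
\delta_1&=n-s+3(d_R+d_U),\\
\delta_2&=\#\{\text{nodes with no label}\},\\
\delta_3&=\#\{\text{sheets with no corner}\},\\
\delta_4&=|O|-\#\{\text{sheets containing an owner}\},\\
\delta_5&=\#\{\text{tracks with no owner}\}.
\end{aligned}\tag{1}$$

**Lemma 4.3.** *There are class counts $r_0,r_1$ with $D=r_1-r_0$. Every $\delta_i$ is nonnegative, and the number of irregular sheets is at most $\delta_1+\delta_2+\delta_3$. If all sheets are regular, then $\delta_1=\delta_2=\delta_3=0$.*

*Proof.* Each of the following is a class count:

- $n$, using one unconstrained slot;
- the number of nodes with no label, with no outgoing $E$-edge, with no incoming $E$-edge, or outside $O$, using one slot that the relevant constraints set to zero;
- the number of sheets, using one slot equated along $R$ and $U$;
- the number of sheets with no corner, of sheets with no owner, or of tracks with no owner, using one slot equated along the relevant edges and set to zero at corners or owners;
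- the total number of components of the bipartite graph of $E$, using two slots.

Subtracting the isolated vertices from the last count gives $c_E$. So $D$ is an integer combination of $s$ and these counts. Collecting the positive and negative terms gives $r_1$ and $r_0$.

Clearly $\delta_2,\dots,\delta_5\ge0$. The quantity $\delta_1$ is additive over sheets, so consider a single sheet. If $R$ and $U$ are permutations, the equations read

$$(v,1)=(Rv,2)=(URv,3)=(R^{-1}URv,4)=(U^{-1}R^{-1}URv,1).$$

Then $s$ is the number of cycles of $U^{-1}R^{-1}UR$. Thus $s\le n$, with equality exactly when $R$ and $U$ commute.

For general $R$ and $U$, keep one edge of $E$ from each of its $c_E$ components and delete the others. This does not decrease $s$. The remaining edges form a partial bijection, which extends to a permutation by adding $d_E$ edges. Each added edge imposes two equations, and so decreases $s$ by at most two. Doing this for both edge types shows that the original sheet has $s\le n+2(d_R+d_U)$. Therefore

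$$\delta_1\ge d_R+d_U\ge0 .$$

It follows that a sheet has $\delta_1=0$ exactly when $R$ and $U$ are commuting permutations on it. A regular sheet thus contributes zero to $\delta_1+\delta_2+\delta_3$, and an irregular sheet contributes at least one. □

The next lemma is the key step. It bounds both the value of $N(I)$ and the cost of computing it in terms of the defect.

**Lemma 4.4.** *If $\mathcal S$ is unambiguous, every structure satisfies $N(I)\le\tau^{D(I)}$. With an oracle for $\mathrm{Search}(\mathcal S)$, one can compute $N(I)$ in time $\tau^{D(I)}\,\mathrm{poly}(|I|)$.*

*Proof.* A solution is constant on each track. Call a track *fixed* if it meets a regular sheet, and *free* otherwise. By Lemma 4.2, a fixed track has at most one possible tile, which we can find.

A free track either has no owner or has an owner in an irregular sheet. There are at most $\delta_5$ tracks of the first kind. Since $\delta_4$ counts the owners beyond the first in each sheet, the number of owners in irregular sheets is at most

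$$\delta_4+\#\{\text{irregular sheets}\}\le\delta_4+\delta_1+\delta_2+\delta_3 .$$

Tracks are disjoint, so there are at most $D(I)$ free tracks. Enumerate their tiles and test each resulting assignment against all constraints. □

### 4.3 PROOF OF THEOREM 4.1

**The family.** Put $q=2\tau$. Let $\mathcal X_0$ and $\mathcal X_1$ be the state spaces of the slot families with partition functions $q^{r_0}$ and $q^{r_1}$. The state space of $\Gamma_{\mathcal S}$ is the disjoint union

$$\mathcal X=\mathcal X_1\ \sqcup\ (\mathcal X_0\times\{\text{tiles}\}).$$

Call the first part the *background* and the second the *computing* part. On the background, each table is that of the slot family for $r_1$. On the computing part, it is the product of the corresponding tables of the slot family for $r_0$ and the tile family. All pairwise tables vanish between the two parts. This construction is effective.

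In a connected model, every configuration of positive weight lies entirely in one part. Hence

$$Z(I)=q^{r_1(I)}+q^{r_0(I)}N(I)=q^{r_1(I)}\bigl(1+\alpha(I)\bigr),\qquad \alpha(I)=q^{-D(I)}N(I).\tag{2}$$

**Part (i).** Given $a$, choose $\ell$ and $h$ as in Section 4.1, and let $P=\mathbb Z_\ell\times\mathbb Z_h$. Label this torus so that its only floor is row $0$, spelling $a10\cdots0$, and its only wall is column $0$. Its tilings correspond bijectively to the witnesses for $a$.

The model $I_a$ has node set $P\times P$, and is built as follows:

- for each $p'$, the set $P\times\{p'\}$ is a copy of the labeled torus, with its $R$ and $U$ edges;
- for each $p$, the nodes of $\{p\}\times P$ are joined in a path of $T$-edges;
- the owners are the diagonal nodes $(p,p)$.

This model is connected and has degree at most six. Every sheet is regular, and every sheet and every track has exactly one owner. So $D(I_a)=0$. The $T$-edges force all sheets to carry the same tiling, so $N(I_a)$ is the number of witnesses. Equation (2) gives (i), with $K_a=q^{r_1(I_a)}$.

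**Part (ii).** By Lemma 3.1 it suffices to estimate $\log Z(I)$, which is a sum over the at most $n$ connected components $C$ of $I$. Lemma 4.4 and the choice of $q$ give

$$0\le\alpha(C)\le 2^{-D(C)}.\tag{3}$$

Compute $r_1(C)$ and $D(C)$ for each component.

If $D(C)\ge\log_2(2n/\epsilon)$, replace $\alpha(C)$ by zero. By (2) and (3), this changes $\log Z(C)$ by at most $\epsilon/(2n)$.

Otherwise compute $\alpha(C)$ exactly by Lemma 4.4. This takes time at most $(2n/\epsilon)^{\log_2\tau}\,\mathrm{poly}(|I|)$, which is polynomial because $\tau$ is a constant.

The total error is at most $\epsilon/2$, which leaves $\epsilon/2$ for rounding the logarithms. □

## 5 LIMITS OF CLASSIFICATION

The two parts of Theorem 4.1 combine into an equivalence. The hardness persists even for very coarse approximations.

**Theorem 5.1.** *For every unambiguous NP relation $\mathcal S$, there is a finite family $\Gamma$ of pairwise and unary 0/1 tables such that $\mathrm{Approx}(\Gamma)$ and $\mathrm{Search}(\mathcal S)$ reduce to each other. Moreover, for each fixed $\eta\in(0,1)$, $\mathrm{Search}(\mathcal S)$ reduces to estimating $Z$ within a factor $2^{n^{1-\eta}}$ on models of maximum degree six.*

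*Proof.* Take $\Gamma=\Gamma_{\mathcal S'}$, where $\mathcal S'$ is the prefix version. By Theorem 4.1(ii), $\mathrm{Approx}(\Gamma)$ reduces to $\mathrm{Search}(\mathcal S')$, and hence to $\mathrm{Search}(\mathcal S)$.

For the converse, it suffices to decide whether an input $a$ of $\mathcal S'$ has a witness. Let $I_a$ have $m$ nodes, and take $k=\lceil(3m)^{1/\eta}\rceil$ disjoint copies of it. Their partition function is $K_a^k$ if there is no witness, and at least $2^kK_a^k$ otherwise. Since $k>2(km)^{1-\eta}$, the stated accuracy distinguishes the two cases. □

**Corollary 5.2.** *There is a finite family whose approximate inference problem is equivalent to integer factoring. It has a polynomial-time quantum approximation scheme on all graphs. It has an FPRAS if and only if integers can be factored in randomized polynomial time.*

*Proof.* Apply Theorem 5.1 to factoring. For the quantum scheme, answer the oracle calls with the algorithm of Shor (1997). □

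### 5.1 INFINITELY MANY DEGREES

Restricting an unambiguous relation to a set of input lengths keeps it unambiguous. Theorem 5.1 therefore lets us bring Ladner's delayed diagonalization inside the class of finite families. Call a problem *easy* if it has a randomized polynomial-time algorithm.

**Lemma 5.3** (after Ladner, 1975). *Let $\mathcal S$ be unambiguous, and let $X$ be a problem for which correctness of an answer is decidable. Suppose neither $\mathrm{Search}(\mathcal S)$ nor $X$ is easy. Then there is an unambiguous NP relation $\tilde{\mathcal S}$ whose search problem is not easy, reduces to $\mathrm{Search}(\mathcal S)$, and admits no reduction from $X$.*

*Proof.* Enumerate the probabilistic oracle machines with polynomial clocks as $M_0,M_1,\dots$. We define a nondecreasing function $f$ with $f(0)=0$, and put

$$\tilde{\mathcal S}=\{(a,w)\in\mathcal S:\ f(|a|)\text{ is even}\}.$$

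Given $f(0),\dots,f(m)$, run $m$ steps of a brute-force search through inputs in order, stopping if a later value of $f$ is needed. The search depends on $f(m)$:

- If $f(m)=2i$, look for an input on which $M_i$, without an oracle, solves $\mathrm{Search}(\tilde{\mathcal S})$ with probability below $2/3$.
- If $f(m)=2i+1$, look for an input on which $M_i$, with oracle $\mathrm{Search}(\tilde{\mathcal S})$, solves $X$ with probability below $2/3$.

Set $f(m+1)=f(m)+1$ if such an input is found, and $f(m+1)=f(m)$ otherwise. Then $f(m)$ is computable in time polynomial in $m$. So $\tilde{\mathcal S}$ is an unambiguous NP relation whose search problem reduces to $\mathrm{Search}(\mathcal S)$.

Suppose $f$ is eventually constant. Then the input being sought does not exist, since it would eventually be found. If the final value is even, $\tilde{\mathcal S}$ differs from $\mathcal S$ on finitely many inputs, so $\mathrm{Search}(\mathcal S)$ is easy. If it is odd, $\tilde{\mathcal S}$ is finite, so $X$ is easy. Both contradict the hypotheses. Hence $f$ is unbounded, and every machine fails at both tasks. □

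**Theorem 5.4.** *Suppose UP ⊄ BPP.*

(i) *There are finite families $\Gamma_1,\Gamma_2,\dots$, none with an FPRAS, such that $\mathrm{Approx}(\Gamma_{j+1})$ reduces to $\mathrm{Approx}(\Gamma_j)$ but not conversely.*

(ii) *If #BIS has no FPRAS, then some finite family has no FPRAS and is not #BIS-hard.*

*Proof.* Choose an unambiguous $\mathcal S_1$ whose search problem is not easy. For (i), obtain $\mathcal S_{j+1}$ from $\mathcal S_j$ by Lemma 5.3 with $X=\mathrm{Search}(\mathcal S_j)$. For (ii), apply the lemma to $\mathcal S_1$ with $X$ the problem #BIS. In both cases, Theorem 5.1 turns the resulting relations into equivalent families. □

In particular, the trichotomy for Boolean relations does not extend to all finite state spaces unless UP ⊆ BPP. Adding finitely many further classes cannot repair it.

### 5.2 UNDECIDABILITY

One might still hope to recognize the tractable families without classifying the others. This too is impossible, under the weakest assumption that could imply it.

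**Theorem 5.5.** *There is a computable map from Turing machines $\Pi$ to finite families $\Gamma_\Pi$ of pairwise and unary 0/1 tables such that:*

(i) *if $\Pi$ does not halt, $\mathrm{Approx}(\Gamma_\Pi)$ has an FPTAS;*

(ii) *if $\Pi$ halts, estimating $Z$ within a factor $2^{n^{1-\eta}}$ is NP-hard for every fixed $\eta\in(0,1)$, even at maximum degree six.*

*Consequently, the set of families with an FPRAS is decidable if and only if NP = RP. If NP ≠ RP, it is not even recursively enumerable.*

*Proof.* Let $(a,w)\in\mathcal S_\Pi$ if $\Pi$ halts on empty input within $|a|$ steps, $a$ encodes a Boolean formula with arbitrary padding, and $w$ is a satisfying assignment. A verifier for this NP relation can be computed from $\Pi$. Put $\Gamma_\Pi=\Gamma_{\mathcal S_\Pi}$.

If $\Pi$ never halts, the relation is empty. It is then unambiguous and its search problem is trivial, so Theorem 4.1(ii) gives an FPTAS.

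If $\Pi$ halts, a formula with a fixed amount of padding has a witness exactly when it is satisfiable. Theorem 4.1(i) does not require unambiguity, so the copying argument in the proof of Theorem 5.1 gives (ii).

If NP ≠ RP, then NP ⊄ BPP, and $\Gamma_\Pi$ has an FPRAS exactly when $\Pi$ does not halt. The non-halting machines are not recursively enumerable. If NP = RP, every family has an FPRAS. □

So unless NP = RP, any mechanically checkable sufficient condition for tractability misses some family that has an FPTAS. This applies whether the condition is based on convexity, correlation decay or rapid mixing.

## 6 DECODING A CONFIGURATION

So far we have considered the value $\Phi_{AB}$. The same phenomena occur for finding a nearly optimal $x_B$, when max nodes form a separate type of variable.

Extend $\Gamma_{\mathcal S}$ by binary *switch* nodes $y_j$. These are the max nodes, and all ordinary nodes are sum nodes. Add one table $\chi(y,x)$ joining a switch to an ordinary node. Set $\chi(1,x)=2$ for all $x$. Set $\chi(0,x)=3$ on the background and $\chi(0,x)=0$ on the computing part. The *decoding problem* is to find $y$ with $Q(y)\ge\Phi_{AB}-\epsilon$.

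**Theorem 6.1.** *Deciding whether an input of $\mathcal S$ has a witness reduces to decoding with $\epsilon=1/4$. If $\mathcal S$ is unambiguous, decoding reduces to $\mathrm{Search}(\mathcal S)$.*

*Proof.* Attach one switch to one node of $I_a$. Its states $0$ and $1$ have weights $3K_a$ and $2K_a(1+N(I_a))$. State $1$ is optimal exactly when there is a witness, and the wrong state loses at least $\log(4/3)>1/4$.

For the second claim, let $C$ range over the connected components of the ordinary nodes. Let $\partial C$ be the set of switches adjacent to $C$, and $e_j$ the number of factors at switch $j$. By (2),

$$Q(y)=\text{const}-\log\tfrac32\sum_j e_jy_j+\sum_C\log\bigl(1+\alpha(C)\bigr)\prod_{j\in\partial C}y_j .$$

As in Section 4.3, we can approximate the coefficients with total error at most $\epsilon/2$, keeping their signs. The products have nonnegative coefficients, so the approximate objective is a selection problem, solvable exactly by a minimum cut (Rhys, 1970). Its maximizer is within $\epsilon$ of optimal. □

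Applied to the prefix version of $\mathcal S$, this makes decoding equivalent to any given unambiguous search problem. Applied to $\mathcal S_\Pi$, it shows that tractability of decoding is undecidable unless NP = RP.

## 7 CONNECTIONS TO THE EXACT DICHOTOMIES

Our families are consistent with the dichotomies for constraint satisfaction (Bulatov, 2017; Zhuk, 2020), MAP (Thapper and Živný, 2016; Kolmogorov et al., 2017) and exact counting (Bulatov, 2013; Dyer and Richerby, 2013). Equation (2) shows why. Satisfiability and MAP never need its second term, because the background always has a solution. Exact counting always needs it, however small it is. Approximation needs it only on models with few defects, and this confines the problem to the intended computation.

Several ingredients have precedents. Easy components of a target graph are a known obstacle to hardness proofs for graph homomorphisms, since they can mask hard components (Goldberg et al., 2004; Galanis et al., 2016). Feder and Vardi (1998) encoded Turing machines to rule out dichotomies for logics slightly stronger than constraint satisfaction. Bodirsky and Grohe (2008) ruled them out for infinite domains. Hatami and Norine (2011) proved that inequalities between homomorphism densities are undecidable. The new elements here are a background whose advantage measures the defects of an arbitrary graph, and the ownership argument of Lemma 4.4.

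## 8 CONCLUSION

We have shown that approximate sum-inference and marginal MAP over fixed finite families realize the complexity of every unambiguous search problem. Under standard assumptions, they admit neither a finite classification nor a decidable test for tractability.

Our families have large state spaces and hard constraints, and they do not allow arbitrary evidence. The results leave open the classification of strictly positive potentials and of homomorphisms to a single undirected graph, as well as the complexity of #BIS. We also do not know whether infinitely many degrees follow from NP ≠ RP alone.
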